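# ON THE NUMBER OF OBSERVATIONS NEEDED TO PRUNE A NET WITH BOUNDED, CORRELATED UNITS

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* function recovery, pruning, net structure selection, sparse regression, random design, restricted eigenvalues, Lasso, mirror descent

## 1. INTRODUCTION

A net that is linear in its weights can have far more units than there are observations. Rafajłowicz and Pawlak [19] met this difficulty for nets built from orthogonal expansions (OE-nets), whose size $N$ grows exponentially with the number of inputs. Their Algorithm C) cuts many links at once and refits the remaining ones. It is supported by simulations, while their consistency theorems concern unpruned nets with units orthonormal under the input distribution.

We ask how many observations pruning requires when only $k$ units matter and the input distribution is unknown, so that the units are correlated in an unknown way. The usual hypothesis is a restricted eigenvalue (RE) condition [4] on the population Gram matrix. Treating its constant $\kappa$ as fixed, one can divide earlier answers into four groups.

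A) *Designs with additional regularity.* Order $k\log N$ suffices for subgaussian designs [21], and under a small-ball condition with moment bounds [16]. Even the trigonometric system fails to satisfy these assumptions uniformly in $k$.

B) *Transfer of RE to the sample.* For bounded units, Rudelson and Zhou [21] need order $k\log N\log^3(k\log N)$. For bounded orthonormal and Riesz systems, order $k\log^2k\log N$ suffices [11], [6].

C) *Recovery of one fixed function.* Candès and Plan [8] obtain exact recovery from order $k\log N$ observations for bounded orthonormal units. At that sample size their error bounds under noise contain further logarithms. The anisotropic version [15] requires an invertible Gram matrix and bounded dual units. Results specific to the Fourier transform are given in [12], [17].

D) *Multistage stochastic approximation* [1], [13]. Here $k\log N$ is multiplied by the logarithm of the ratio of the initial error to the final one.

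We show that **order $(k/\kappa)\log N$ suffices for every system of units bounded by one and every input distribution satisfying the population RE condition at the relevant set of $k$ units.** The target function is fixed before the i.i.d. observations are drawn.

Without noise, minimization of the $\ell_1$ norm recovers a $k$-term net exactly (Theorem 1). With noise of finite variance $\sigma^2$, and for a target that is only approximately sparse, a pruning algorithm based on convex programming attains, with probability $0.9$, a squared error of order

$$(\text{approximation error})^2+\frac{\sigma^2k\log N}{\kappa n}$$

(Theorem 2). The algorithm is given $k$, the RE constants and this accuracy level. For $k\le\sqrt N$ the order of the sample size cannot be lowered.

Approach B) cannot give these results. We construct designs satisfying the population condition whose sample RE constant, at the same fixed set of units, is zero with probability at least $0.9$ until $n$ is of order $k\log k\log N$. This order is sharp (Theorem 3).

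Sections 2 and 3 contain the assumptions. Section 4 describes the algorithm, and Section 5 proves its accuracy. Section 6 deals with lower bounds.

## 2. REQUIREMENTS

The learning sequence consists of $n$ i.i.d. pairs satisfying

$$y_i=m(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\qquad E\varepsilon_i^2\le\sigma^2. \tag{1}$$

The inputs have distribution $P$, and $m\in L_2(P)$. We require the following of a learning method.

**R1) Unknown inputs.** Neither $P$ nor the Gram matrix of the units is available.

**R2) Weak assumptions on errors.** Nothing beyond (1) is assumed about the noise, and $m$ need not be representable by the net.

**R3) No dependence on the size of the weights.** The number of observations must not grow with the signal-to-noise ratio, and there is no lower bound on the nonzero weights.

We write $\|\cdot\|$ for the norm of $L_2(P)$, $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$, and $|\cdot|_p$ for vector norms. The restriction of a vector $h$ to a set $S$ of indices is $h_S$. Logarithms are natural unless a base is shown.

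## 3. NET STRUCTURE

The net has $N\ge3$ fixed units and computes

$$f_a(x)=a^Tv(x),\qquad v=(v_1,\dots,v_N)^T,\qquad |v_j(x)|\le1.$$

Let $S$ be a set of indices with $1\le|S|\le k\le N$. It satisfies the *population RE condition* with constants $0<\kappa\le1$ and $L>1$ if

$$\|f_h\|^2\ge\kappa|h_S|_2^2\qquad\text{whenever}\qquad |h_{S^c}|_1\le L|h_S|_1. \tag{2}$$

We need (2) for one set $S$ only, and this set is unknown to the learner. The Gram matrix may be singular. Put

$$K=k/\kappa,\qquad \gamma=(1-1/L)/8.$$

The letters $c,C$ denote positive constants depending only on $L$, which may change from line to line.

**Remark.** Consider an OE-net whose units $\phi_j$ are the $N=l^s$ Kronecker products of Legendre polynomials or trigonometric functions, orthonormal for the uniform distribution on $[-1,1]^s$. Put $B_j=\sup|\phi_j|$ and $v_j=\phi_j/B_j$. If $P$ dominates $p_0$ times the uniform distribution, then $\|f_h\|^2\ge p_0\sum_jh_j^2/B_j^2$. Hence (2) holds for every $L$, with $\kappa=p_0/\max_{j\in S}B_j^2$. The sample size below is then of order

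$$p_0^{-1}\,k\,s\,\log l\;\max_{j\in S}B_j^2,$$

which involves the bounds of the relevant units only.

## 4. THE LEARNING ALGORITHM

The parameters are $k,\kappa,L$ and an accuracy level $\delta>0$. Form four disjoint blocks of $n_0=\lfloor n/4\rfloor$ observations. Let $\|\cdot\|_*$ be the empirical norm over the first two blocks. With a constant $C_1\ge1$, fixed in Lemma 2, put

$$\mu=C_1\delta/\sqrt K,\qquad\rho=900K\mu,$$

$$I=\lceil\log_2N\rceil,\qquad M=\lfloor n_0/I\rfloor,\qquad\alpha=16K/M,\qquad q=1+1/\log N.$$

**Algorithm D)**

**Step 1) Collect the plausible nets.** For $a,t\in R^N$ with $t_j\ge|a_j|$ for all $j$, let

$$Q(a,t)=\sum_jt_j+\frac1{2\mu}\|y-f_a\|_*^2.$$

Let $\mathcal G$ be the set of such pairs with $Q\le\min Q+\rho$, and let $\mathcal F$ be its projection on the variable $a$. Both sets are convex and compact.

**Step 2) Select the main links.** Find $\omega\in[0,1]^N$ with $\sum_j\omega_j\le k$ that minimizes

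$$\max_{(a,t)\in\mathcal G}\ \sum_j(1-\omega_j)t_j. \tag{3}$$

Put $T=\{j:\omega_j\ge1/2\}$. Then $|T|\le2k$.

**Step 3) Retrain.** A *pass* starting from $a^0\in\mathcal F$ uses variables $\xi=(u,z)$, where $u$ is supported on $T$ and $z\in R^N$. Define

$$a(\xi)=a^0+u+z,\qquad\Psi(\xi)=2k|u|_2^2+e^2(\log N)|z|_q^2,$$

$$D(\xi',\xi)=\Psi(\xi')-\Psi(\xi)-\nabla\Psi(\xi)^T(\xi'-\xi).$$

Begin with $\xi=0$. For each new observation $(x,y)$, replace $\xi$ by the minimizer of

$$\alpha\,\big(f_{a(\xi)}(x)-y\big)\,v(x)^Ta(\xi')+D(\xi',\xi)\qquad\text{over }\{\xi':a(\xi')\in\mathcal F\}. \tag{4}$$

The output of the pass is the average of the vectors $a(\xi)$ held just before the updates. It belongs to $\mathcal F$.

Start from any point of $\mathcal F$. Make $I$ passes of length $M$ on disjoint parts of the third block, followed by one pass of length $IM$ on the fourth block. Each pass starts from the output of the preceding one. Denote the last output by $\bar a$.

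**Step 4) Thin the remaining links.** Keep $\bar a_T$. If $\bar a_{T^c}\ne0$, draw $\lceil K\rceil$ independent indices $j\notin T$ with probabilities proportional to $|\bar a_j|$. Replace $\bar a_{T^c}$ by the average of the corresponding vectors $|\bar a_{T^c}|_1\operatorname{sign}(\bar a_j)e_j$, where $e_j$ is the $j$-th coordinate vector. The result is $\hat a$.

We add three comments.

1) Minimizing $Q$ gives the Lasso. Step 2) examines all its near-minimizers, because the true weights are among them. The variables $t_j$ make the objective in (3) linear, so every optimization above is convex. We analyze exact solutions of these problems. The computations involve all $N$ units.

2) The recursion (4) is a form of mirror descent, close to the $p$-norm algorithm of [14]. Restarts are used in [1], [13]. The saving here comes from Step 2): the large part of the error lies in the known set $T$, where halving it costs no factor $\log N$.

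3) Step 4) is Maurey's sampling argument, as used in [3].

## 5. ACCURACY OF RECOVERY

In this section $S$ satisfies (2), and $a^*$ is a fixed vector supported on $S$.

**Theorem 1** *Let $y_i=f_{a^*}(x_i)$ and $0<\eta<1/2$. If $n\ge CK\log(N/\eta)$, then, with probability at least $1-\eta$, the vector $a^*$ is the unique minimizer of $|a|_1$ subject to $f_a(x_i)=y_i$, $i=1,\dots,n$.*

**Theorem 2** *Assume (1). Let $n\ge CK\log N$, and let $\delta>0$ satisfy*

$$\delta^2\ge\|m-f_{a^*}\|^2+\frac{\sigma^2K\log N}{n}. \tag{5}$$

*Then Algorithm D) returns at most $2k+\lceil K\rceil$ nonzero weights and, with probability at least $0.9$,*

$$\|f_{\hat a}-m\|\le C\delta,\qquad|\hat a-a^*|_1\le C\sqrt K\,\delta. \tag{6}$$

Both proofs rest on the next lemma. It controls one prescribed linear functional of $h_S$, whereas the sample RE condition would control all of them together.

**Lemma 1** *Fix $g\in R^S$ with $|g|_\infty\le1$, and $0<\eta<1/2$. If $n\ge CK\log(N/\eta)$, then, with probability at least $1-\eta$, all $h\in R^N$ satisfy*

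$$\max\{|g^Th_S|,\ |h_S|_\infty\}\le7\sqrt K\,\|f_h\|_n+(1-4\gamma)|h_{S^c}|_1. \tag{7}$$

**Proof.** We use successive corrections on fresh batches, following the golfing scheme of Gross [10] and Candès and Plan [8]. Duality and truncation take the place of their orthogonality assumption.

*A correction in the population.* For $r\in R^S$ and every $h$,

$$|r^Th_S|\le\kappa^{-1/2}|r|_2\|f_h\|+L^{-1}|r|_\infty|h_{S^c}|_1.$$

Indeed, the first term suffices inside the cone in (2), and the second outside it. Apply the Hahn–Banach theorem to the functional $(f_h,h_{S^c})\mapsto r^Th_S$, defined on a subspace of $L_2(P)\oplus\ell_1$. We obtain $w\in L_2(P)$ such that

$$\|w\|\le\kappa^{-1/2}|r|_2,\qquad E\,wv_S=r,\qquad|E\,wv_{S^c}|_\infty\le|r|_\infty/L. \tag{8}$$

For definiteness, take the function of least norm with these properties.

*Corrections in the sample.* Put

$$\nu=\gamma/4,\qquad J=\lceil\log_4(k/\nu)\rceil,\qquad\Lambda=\frac{\nu^2n}{185K},$$

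$$\lambda_j=\max\{2^{-j}\Lambda,1\},\qquad N_j=\lceil36\nu^{-2}K\lambda_j\rceil.$$

For $C$ large enough, $\Lambda\ge\max\{J,\log N,\log((k+1)/\eta)\}$. For the moment, extend the inputs to an infinite i.i.d. sequence.

Start with $r_0=g$. At stage $j=0,\dots,J-1$ we have a vector $r_j$ with $|r_j|_2\le4^{-j}\sqrt k$. Take $w$ from (8) for $r=r_j$, so that $\|w\|\le s_j:=4^{-j}\sqrt K$. Let $\bar w$ equal $w$ where $|w|\le s_j\sqrt K/\nu$, and zero elsewhere. Then

$$E|w-\bar w|\le\nu4^{-j}. \tag{9}$$

Let $p$ be the average of $\bar w(x_i)v(x_i)$ over the next $N_j$ inputs. Accept this batch if

$$|(p-E\bar wv)_S|_2\le\nu4^{-j}\sqrt k,\qquad|p-E\bar wv|_\infty\le\nu2^{-j},\qquad\frac1{N_j}\sum\bar w(x_i)^2\le2s_j^2. \tag{10}$$

Otherwise try another batch. Denote the accepted vector by $p^j$ and put $r_{j+1}=r_j-p^j_S$. Since the units are bounded by one, (8)–(10) give

$$|r_{j+1}|_2\le2\nu4^{-j}\sqrt k,\qquad|r_{j+1}|_\infty\le2\nu2^{-j},\qquad|p^j_{S^c}|_\infty\le|r_j|_\infty/L+2\nu2^{-j}.$$

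As $\nu\le1/8$, the construction can continue. At the end,

$$|r_J|_1\le\nu,\qquad\sum_j|p^j_{S^c}|_\infty\le1/L+8\nu=1-6\gamma. \tag{11}$$

*The number of inputs used.* We recall Bernstein's inequality in Euclidean space [18]. If $Z_1,\dots,Z_{n'}$ are i.i.d. and centered, $|Z_i|_2\le H$ and $E|Z_i|_2^2\le V$, then their mean has norm exceeding $t$ with probability at most $2\exp\{-n't^2/(2V+2Ht)\}$.

Apply this to the three conditions in (10), the second one coordinatewise. The respective pairs $(V,H)$ are

$$\big(ks_j^2,\ 2s_j\sqrt{kK}/\nu\big),\qquad\big(s_j^2,\ 2s_j\sqrt K/\nu\big),\qquad\big(s_j^4K/\nu^2,\ s_j^2K/\nu^2\big).$$

Conditionally on the past, a batch is therefore rejected with probability at most

$$4e^{-6\lambda_j}+2Ne^{-6\cdot2^j\lambda_j}\le6e^{-5\lambda_j}\le e^{-2\lambda_j},$$

where we used $2^j\lambda_j\ge\log N$.

Let $W$ be the sum of the numbers $\lambda_j$ over all rejected batches. Successive conditioning gives

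$$Ee^W\le\prod_{j<J}\sum_{i\ge0}e^{-i\lambda_j}\le e^J.$$

Thus $W\le J+\Lambda$ with probability at least $1-e^{-\Lambda}$. In that case $W+\sum_j\lambda_j\le5\Lambda$. Since $N_j\le37\nu^{-2}K\lambda_j$, at most $n$ inputs have been used.

*Conclusion.* On this event, the Cauchy–Schwarz inequality and $n/N_j\le6\cdot2^j$ yield

$$\sum_j|h^Tp^j|\le\sum_js_j\sqrt{2n/N_j}\,\|f_h\|_n\le6\sqrt K\|f_h\|_n.$$

Since $g=r_J+\sum_jp^j_S$, it follows from (11) that

$$|g^Th_S|\le U(h)+\nu|h_S|_\infty,\qquad U(h):=6\sqrt K\|f_h\|_n+(1-6\gamma)|h_{S^c}|_1. \tag{12}$$

With probability at least $1-(k+1)e^{-\Lambda}\ge1-\eta$, this holds for $g$ and for all $e_j$, $j\in S$. The latter inequalities give $|h_S|_\infty\le U(h)/(1-\nu)$. Substitution in (12) gives the same bound for $|g^Th_S|$, and (7) follows. ∎

**Proof of Theorem 1.** Use Lemma 1 with $g=\operatorname{sign}(a^*_S)$. If $\|f_h\|_n=0$, then

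$$|a^*+h|_1\ge|a^*|_1+g^Th_S+|h_{S^c}|_1\ge|a^*|_1+4\gamma|h_{S^c}|_1.$$

A minimizer therefore has $h_{S^c}=0$, and (7) then gives $h_S=0$. ∎

For noisy data put $b=m-f_{a^*}$ and $R=\rho/\gamma$. Note that $R$ is a constant multiple of $\sqrt K\delta$.

**Lemma 2** *Under the assumptions of Theorem 2, and for $C_1$ large enough, the following holds with probability at least $0.95$. The vector $a^*$ belongs to $\mathcal F$. Every $a\in\mathcal F$ satisfies $|a_{T^c}|_1\le2R$ and admits a decomposition $a^*-a=u+z$, with $u$ supported on $S\cap T$ and*

$$k|u|_2^2\le\min\{K\|f_a-f_{a^*}\|^2,\ 4k^2R^2\},\qquad|z|_1\le5R. \tag{13}$$

**Proof.** Let $g^1,g^2$ be the averages of $\varepsilon_iv(x_i)$ over the first and the second block. Symmetrization, the maximal inequality for Rademacher sums and (5) give

$$E|g^i|_\infty\le2\sigma\sqrt{2\log(2N)/n_0}\le C\delta/\sqrt K.$$

By Markov's inequality, we can choose $C_1$ so that $|g^1|_\infty,|g^2|_\infty\le\gamma\mu$ with probability at least $0.98$. Also $\|b\|_*\le10\delta$ with probability at least $0.99$.

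Apply Lemma 1 three times, with $\eta=1/200$:

- on the first block, to $\operatorname{sign}(a^*_S)$;
- on the first block, to $g^2_S$ normalized in the maximum norm;
- on the second block, to $g^1_S$ normalized in the same way.

The last two applications are conditional on the other block, which is independent. All the events listed hold together with probability at least $0.95$.

Take $(a,t)$ with $t_j\ge|a_j|$, and write

$$h=a-a^*,\qquad\tau=\|f_h\|_*,\qquad\theta=\sum_{j\notin S}t_j\ge|h_{S^c}|_1.$$

The empirical norm of $f_h$ on either block is at most $\sqrt2\tau$. Hence

$$|\operatorname{sign}(a_S^*)^Th_S|\le10\sqrt K\tau+(1-4\gamma)\theta,\qquad|h^Tg^i|\le\gamma\mu(10\sqrt K\tau+2\theta).$$

Let $Q^*$ be the value of $Q$ at $a^*$ and $t_j=|a_j^*|$. Expanding the square and using $\delta/\mu\le\sqrt K$, we obtain

$$Q(a,t)-Q^*\ge2\gamma\theta+\frac{\tau^2}{2\mu}-30\sqrt K\tau\ge2\gamma\theta+\frac{\tau^2}{4\mu}-\rho. \tag{14}$$

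Thus $Q^*\le\min Q+\rho$, and so $a^*\in\mathcal F$. On $\mathcal G$ the left side of (14) is at most $\rho$. Consequently, on $\mathcal G$,

$$\theta\le R,\qquad\tau^2\le8\mu\rho,\qquad|h_S|_\infty\le10\sqrt K\tau+\theta\le2R. \tag{15}$$

The indicator of $S$ is admissible in Step 2), and by (15) it gives (3) a value of at most $R$. The selected $\omega$ does no worse. Since $1-\omega_j>1/2$ outside $T$, we get $|a_{T^c}|_1\le2R$ for all $a\in\mathcal F$, including $a^*$. For $a\in\mathcal F$, the $\ell_1$ norm of $h$ outside $S\cap T$ is therefore at most $R+4R$.

If $h$ lies in the cone in (2), take $u=-h_{S\cap T}$. Then (13) follows from (2) and (15). Otherwise $|h|_1\le2|h_{S^c}|_1\le2R$, and we take $u=0$. ∎

**Proof of Theorem 2.** Condition on the first two blocks, and assume the event of Lemma 2.

For $1<q\le2$, the function $|z|_q^2/(2(q-1))$ is 1-strongly convex with respect to $|\cdot|_q$ [2]. For our $q$ we have $|z|_1\le e|z|_q$. Together with $|T|\le2k$, this gives

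$$D(\xi',\xi)\ge|u'-u|_1^2+|z'-z|_1^2\ge\tfrac12|a(\xi')-a(\xi)|_1^2. \tag{16}$$

Suppose that $\xi^+$ minimizes $g^Ta(\cdot)+D(\cdot,\xi)$ over a convex set containing $\xi^*$. The optimality condition reads

$$g^T\big(a(\xi^+)-a(\xi^*)\big)\le D(\xi^*,\xi)-D(\xi^*,\xi^+)-D(\xi^+,\xi).$$

By (16), $g^T(a(\xi)-a(\xi^+))\le\frac12|g|_\infty^2+D(\xi^+,\xi)$. Adding the two inequalities gives the usual mirror descent bound

$$g^T\big(a(\xi)-a(\xi^*)\big)\le D(\xi^*,\xi)-D(\xi^*,\xi^+)+\tfrac12|g|_\infty^2. \tag{17}$$

Consider a pass starting from $a^0$. Let $\xi^*=(u,z)$ be the decomposition of $a^*-a^0$ in Lemma 2. It is feasible in (4), since $a^*\in\mathcal F$.

Apply (17) with $g=\alpha(f_{a(\xi)}(x)-y)v(x)$, and put $h=a(\xi)-a^*$. Given the past, the left side has expectation

$$\alpha E\,(f_h-b)f_h=\frac\alpha2\big(\|f_h\|^2+\|f_h-b\|^2-\|b\|^2\big),$$

while $E|g|_\infty^2\le\alpha^2(\|f_h-b\|^2+\sigma^2)$. The assumption on $n$ ensures $\alpha\le1$, so the terms containing $\|f_h-b\|^2$ can be dropped. Sum over a pass of length $M'$ and use convexity. Given the start of the pass, its output $a'$ satisfies

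$$E\|f_{a'}-f_{a^*}\|^2\le\|b\|^2+\alpha\sigma^2+\frac{2\Psi(\xi^*)}{\alpha M'}\le C\delta^2+\frac M{M'}\left(\frac{k|u|_2^2}{4K}+C\delta^2\log N\right). \tag{18}$$

Here we used (5), $\alpha\le CK\log N/n$ and $|z|_q\le5R$.

Let $\mathcal E_i$ be the expectation of $\|f_{a'}-f_{a^*}\|^2$ after the $i$-th short pass. The two bounds on $u$ in (13) give

$$\mathcal E_1\le C\delta^2(k^2+\log N),\qquad\mathcal E_{i+1}\le\tfrac14\mathcal E_i+C\delta^2\log N.$$

As $4^I\ge k^2$, we obtain $\mathcal E_I\le C\delta^2\log N$. For the last pass $M/M'=1/I$, and (18) yields

$$E\|f_{\bar a}-f_{a^*}\|^2\le C\delta^2.$$

Step 4) replaces the contribution of $\bar a_{T^c}$ by an average of $\lceil K\rceil$ independent unbiased terms, each bounded by $2R$. Hence

$$E\|f_{\hat a}-f_{\bar a}\|^2\le4R^2/K\le C\delta^2,\qquad|\hat a-\bar a|_1\le4R.$$

By (13), also $|\bar a-a^*|_1\le\sqrt K\|f_{\bar a}-f_{a^*}\|+5R$. Markov's inequality now gives (6) with conditional probability at least $0.95$. Since $0.95^2>0.9$, the proof is complete. ∎

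**Remark.** By (15), every Lasso solution in Step 1) has error at most $C\delta$ at its training inputs, on the event of Lemma 2. The bound in $L_2(P)$ is proved for Algorithm D) only.

## 6. HOW MANY OBSERVATIONS ARE NECESSARY

**Learning the net.** The order $K\log N$ in Theorem 2 cannot be lowered, even for $\sigma=0$. The reason is the familiar counting of information (compare [9]).

Let $N=2^d$ be large and $k\le\sqrt N$. With probability $\kappa$, let the input be uniform on $\mathbb F_2^d$ and let the units be the Walsh functions $(-1)^{j\cdot x}$. On the remaining inputs let all units vanish. Then (2) holds for every $S$.

Form $k$ disjoint groups of $N'=\lfloor N/k\rfloor$ units. Consider the vectors having one weight equal to $1$ in each group and all other weights zero. Greedy selection gives at least $(\sqrt{N'}/2)^k$ of them, any two of which differ in at least $k/2$ groups. The corresponding nets are at distance at least $\sqrt{\kappa k}$ from one another.

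Choose one of these vectors, $a^*$, at random. Let $m$ be $f_{a^*}$ rounded to the nearest multiple of $\Delta=c\sqrt k$, and put $\delta=\sqrt\kappa\Delta$. If $c$ is small, any estimate within $C\delta$ of $m$ identifies $a^*$. On a Walsh input, $y/\Delta$ is an integer with bounded second moment, so it has bounded entropy. On other inputs $y=0$. The data thus carry $O(\kappa n)$ information about $a^*$, and Fano's inequality forces $n\ge c'K\log N$ for a constant $c'>0$.

**Restricted eigenvalues of the sample.** The sample version of (2) is obtained by replacing $\|\cdot\|$ with $\|\cdot\|_n$. It can require more observations than learning does.

**Theorem 3**

*(a) For every $P$, every system of units bounded by one and every $n\ge2$, with probability at least $0.9$,*

$$\|f_h\|^2\le C\|f_h\|_n^2+C\,\frac{\log N\log n}{n}\,|h|_1^2\qquad\text{for all }h. \tag{19}$$

*On this event, (2) implies its sample version with constant $c\kappa$, provided that $n/\log n\ge CK\log N$.*

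*(b) Fix $L>1$. Let $k$ be sufficiently large and $N=k+2^d$, where $4\log_2k\le d\le\sqrt k$. There are $P$, units bounded by one and a set $S$ of size $k$ satisfying (2) with $\kappa=1/144$, with the following property. If $n\le ck\log k\log N$, then, with probability at least $0.9$, some $h\ne0$ satisfies*

$$|h_{S^c}|_1\le|h_S|_1,\qquad\|f_h\|_n=0.$$

In the range of (b), the two parts match in order. Part (b) builds on the sparse null vectors of Błasiok et al. [5]. The additional step is to tie such a vector, whose support depends on the sample, to a set $S$ fixed in advance.

Part (a) is included to show that (b) is sharp, and we make no claim of priority for it. It uses online compression on several scales, an approach applied to bounded orthonormal systems in [7].

**Proof of (a).** Normalize $|h|_1=1$. Draw $n$ independent pairs of independent inputs. In each pair, let a fair coin assign one point to the sample $X$ and the other to a second sample $X'$. Condition on the $2n$ points.

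Run mirror descent from $z=0$, with $a(z)=z$, no constraint, and the function $\frac12e^2(\log N)|z|_q^2$ in place of $\Psi$. Inequality (17) remains valid. Proceed through levels $j=1,2,\dots$. At level $j$, as long as one of the $2n$ points satisfies $|f_z(x)-f_h(x)|>2^{-j}$, make an update with

$$g=2^{-j}\operatorname{sign}\big(f_z(x)-f_h(x)\big)v(x).$$

By (17), each such update decreases $D(h,z)$ by at least $4^{-j}/2$. The numbers $m_j$ of updates therefore satisfy $\sum_j4^{-j}m_j\le e^2\log N$.

At the end of level $j$, let $A_j$ consist of the points with $|f_z|\ge2\cdot2^{-j}$. Among the $2n$ points,

$$\{|f_h|\ge3\cdot2^{-j}\}\subset A_j\subset\{|f_h|\ge2^{-j}\}. \tag{20}$$

The set $A_j$ is determined by a word of length $M_j=\sum_{i\le j}(m_i+1)$ in an alphabet of $4n+1$ letters. A letter is either a point with a sign or the instruction to end a level. Moreover, $\sum_j4^{-j}M_j\le C\log N$.

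For a fixed set $A$ of points,

$$E\exp\{(|A\cap X'|-2|A\cap X|)/3\}\le1,$$

because the coins are independent and $e^{1/3}+e^{-2/3}<2$. Take a union bound over all words, using $\sum_{i\ge1}21^{-i}=0.05$. With probability at least $0.95$, for all $h$ and $j$,

$$|A_j\cap X'|\le2|A_j\cap X|+3M_j\log\big(21(4n+1)\big).$$

Multiply by $4^{-j}$, sum over $j$, and use (20) and $|f_h|\le1$. The result is

$$\sum_{X'}f_h^2\le36\sum_j4^{-j}|A_j\cap X'|\le96\sum_Xf_h^2+C\log N\log n. \tag{21}$$

Suppose that $X$ violates (19), with a sufficiently large constant, for some normalized $h$. Then $n\|f_h\|^2\ge8$. By Chebyshev's inequality, the independent sample $X'$ satisfies $\sum_{X'}f_h^2\ge n\|f_h\|^2/2$ with probability at least $1/2$, and then (21) fails. Hence (19) fails with probability at most $0.1$.

The last assertion follows because $|h|_1^2\le(1+L)^2k|h_S|_2^2$ in the cone. ∎

**Proof of (b).** *The design.* Put $\beta=1/(12L\sqrt d)$ and $B=\beta G/\sqrt k$, where $G$ is a $k\times2^d$ standard Gaussian matrix. Let $r=\lfloor k/d\rfloor$.

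A $k\times r$ standard Gaussian matrix has norm exceeding $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$. Thus, with probability at least $1-2^ke^{-2k}$, every submatrix of $B$ with $r$ columns has norm at most $4\beta$. Call such a matrix $B$ admissible. Splitting a vector $z$ into blocks of $r$ coordinates, in order of decreasing magnitude, gives for admissible $B$

$$|Bz|_2\le4\beta\left(|z|_2+\frac{|z|_1}{\sqrt r}\right)\le4\beta|z|_2+\frac{|z|_1}{2L\sqrt k}. \tag{22}$$

There are two kinds of inputs.

- With probability $1-\beta^2$, the input $x$ is uniform on $\{-1,1\}^k$. Put $v_S=x$ and $v_{S^c}=-B^Tx$ if $|B^Tx|_\infty\le1$, and put $v=0$ otherwise.
- With probability $\beta^2$, the input is uniform on $\mathbb F_2^d$. Put $v_S=0$, and let $v_{S^c}$ consist of the Walsh functions.

Let $B$ be admissible. By Hoeffding's inequality, an input of the first kind has $|B^Tx|_\infty>1$ with probability at most $2^{d+1}e^{-1/(32\beta^2)}\le1/(2k)$. Hence, for $h=(h_S,h_{S^c})=(u,z)$,

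$$\|f_h\|^2\ge\tfrac14|u-Bz|_2^2+\beta^2|z|_2^2.$$

In the cone, $|z|_1\le L\sqrt k|u|_2$, so (22) gives $|u|_2\le6\|f_h\|+|u|_2/2$. This proves (2) with $\kappa=1/144$.

*A subspace missed by the sample.* Let $t$ be the largest integer with $2^t\le\beta^2k/4$. For large $k$ we have $\frac13\log_2k\le t\le d/4$. It suffices to treat the largest $n$ allowed in (b). If $c$ is small, Markov's inequality shows that, with probability at least $0.95$, at most $n'=\lfloor2^ttd/24\rfloor$ inputs are of the second kind.

We now use the second moment argument of [5]. For a binary $t\times(d-t)$ matrix $A$, let

$$V_A=\{(x,Ax):x\in\mathbb F_2^{d-t}\}.$$

Let $Z$ count the subspaces $V_A$ missed by $n'$ independent uniform points. If $A-A'$ has rank $t-j$, then $V_A\cap V_{A'}$ has density $2^{j-2t}$. The probability of missing both subspaces, divided by the product of the separate probabilities, equals

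$$\left(1+\frac{(2^j-1)2^{-2t}}{(1-2^{-t})^2}\right)^{n'}.$$

This is $1$ for $j=0$. For $1\le j\le t$ it is at most $\exp(4n'2^{j-2t})\le e^{jd/6}$, since $2^j/j\le2^t/t$.

A uniform random matrix has rank at most $t-j$ with probability at most $2^{jt}2^{-j(d-t)}\le2^{-jd/2}$. Therefore

$$\frac{EZ^2}{(EZ)^2}\le1+\sum_{j\ge1}2^{-jd/2}e^{jd/6}\longrightarrow1\qquad(k\to\infty).$$

So $Z>0$ with probability tending to one. The indicator of a missed subspace is a combination of $2^t$ Walsh functions. Let $z\ne0$ be its coefficient vector.

*The null vector.* The input distribution does not depend on $B$, so $z$ can be chosen independently of $B$. Given $z$, the coordinates of $Bz$ are independent centered normal variables with variance $\beta^2|z|_2^2/k$. By the law of large numbers, with probability tending to one,

$$|Bz|_1\ge\tfrac12\beta\sqrt k\,|z|_2\ge\tfrac12\beta\sqrt{k2^{-t}}\,|z|_1\ge|z|_1.$$

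For $h=(Bz,z)$, the function $f_h$ vanishes at every input of the first kind and at all observed inputs of the second kind.

Jointly over $B$ and the sample, $B$ is admissible and such an $h$ exists with probability at least $0.95-o(1)$. By Fubini's theorem, for large $k$ there is a fixed admissible $B$ for which the probability over the sample is at least $0.9$. ∎

For the design in (b) and large $k$, a sample of size $Ck\log N$ will thus, with probability at least $0.9$, have RE constant zero at $S$. Theorems 1 and 2 nevertheless apply at this sample size to each fixed net supported on $S$.
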